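# On Punctuality in Penalized Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the penalized bandit problem of Fang, Li and Samorodnitsky, arm $k$ is owed a fraction $\tau_k$ of the pulls, and each missing pull has a price. Their hard-threshold UCB algorithm keeps every arm worth serving close to its quota, but on a schedule that an adversary can predict. We ask how punctual a policy can be if it must also be safe against adaptively chosen rewards. Without this requirement, we show that the largest shortfall over $T$ rounds has bounded expectation, improving the known $O(\log T)$ bound. For policies with bounded stochastic regret and $\sqrt T\,\mathrm{polylog}\,T$ adversarial regret, its optimal value is $\tau_k\log_2(\log T/\log\log T)$, up to an additive constant. More generally, adversarial regret $w\sqrt T$ costs $\log_2(\log T/\log w)\pm O(1)$ rounds of slack in the schedule. The slack can be taken as lateness, or paid for as regret by serving early, in any proportion. A horizon-free algorithm attains this trade-off.

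## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem (Robbins, 1952; Auer et al., 2002a), a learner pulls one of $K$ arms in each round and receives a reward drawn from a distribution attached to that arm. In the adversarial version (Auer et al., 2002b), the rewards are set by an opponent who may react to the learner's past choices. For the classical objective, the learner need not know which model is correct. Following Bubeck and Slivkins (2012) and Auer and Chiang (2016), Zimmert and Seldin (2021) gave one policy whose pseudo-regret has the optimal order in both.

Another line of work requires each arm $k$ to receive a fraction $\tau_k$ of the pulls (Li et al., 2019; Chen et al., 2020; Patil et al., 2021). Fang, Li and Samorodnitsky (2022), cited below as FLS, replace this constraint by a price $A_k$ for each missing pull. Their hard-threshold UCB algorithm has bounded penalized regret when every price exceeds the corresponding sub-optimality gap. They also study the *maximal non-fairness level*
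$$D_k(T)=\max_{0\le t\le T}\big(\tau_kt-N_k(t)\big),$$
where $N_k(t)$ counts the pulls of arm $k$. Their Theorem 4.3 gives $\mathbb E D_k(T)=O(\log T)$ for the arms worth serving.

Keeping $D_k$ small makes a policy predictable. A supplier who serves a retailer exactly when its quota falls due has in effect published a timetable, and the retailer can offer worse terms on those days. Drawing arm $k$ independently with probability $\tau_k$ avoids this, but makes $D_k(T)$ of order $\sqrt T$. This suggests a question that, as far as we know, has not been asked: *how small can the maximal non-fairness level be for a policy that an adversary cannot exploit?*

The answer is governed by
$$\ell(T,w)=\log_2\frac{\log T}{\log w}.\tag{1}$$
We first show that hard-threshold UCB in fact has $\mathbb ED_k(T)=O(1)$, so learning alone causes no growing lateness. We then show that adversarial regret at most $w\sqrt T$ forces the average surplus of a sub-optimal arm and its maximal shortfall to add up to at least $\tau_k\ell(T,w)-O(1)$. This holds on every stochastic instance whose best arm has a non-constant reward. Finally, we construct an audited UCB algorithm that matches the bound up to an additive constant and retains the order of the gap-dependent regret bound of FLS.

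In particular, suppose that the penalty is charged on $D_k(T)$ and that every arm is worth serving. Requiring adversarial regret $\sqrt T\,\mathrm{polylog}\,T$ then raises the optimal anytime stochastic regret from $O(1)$ to $\Theta(\log\log T)$, and we determine the leading constant. In the classical problem, robustness does not change the order of the regret.

**Notations.** We write $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$, $\bar A=\max_kA_k$ and $\tau_{\min}=\min_k\tau_k$. The probability simplex on $[K]$ is $\Sigma$, and $\log$ is the natural logarithm. Unless called universal, constants $C$ and $O(\cdot)$ may depend on $K$, $(\tau_k)$, $(A_k)$ and the stochastic instance. They never depend on $T$, on $w$ or on the tuning parameters.

## 2 The Penalized Regret in Two Environments

There are $K\ge2$ arms, known proportions $\tau_k>0$ with $c_0=1-\sum_k\tau_k>0$, and known penalty rates $A_k\ge0$. In round $t$ the environment fixes $X_t\in[0,1]^K$. The learner chooses $\pi_t$ without seeing $X_t$ and observes only $X_{t,\pi_t}$. The penalized total reward is
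$$S_{\rm pen}(T)=\sum_{t\le T}X_{t,\pi_t}-\sum_kA_k\big(\tau_kT-N_k(T)\big)_+ .$$

In a *stochastic instance*, all rewards are independent and $X_{t,k}$ has a law $F_k$ with mean $\mu_k$. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. FLS divide the arms into optimal, critical and non-critical ones:
$$\mathcal A_{\rm opt}=\{k:\Delta_k=0\},\quad \mathcal A_{\rm cr}=\{k:0<\Delta_k\le A_k\},\quad \mathcal A_{\text{non-cr}}=\{k:\Delta_k>A_k\}.$$
The prophet's allocation $y^*\in\Sigma$ gives $\tau_k$ to each optimal or critical arm and adds the remainder to one optimal arm. Over $x$ rounds it loses $L^*(x)=x\sum_k\min(\Delta_k,A_k)\tau_k$ relative to $\mu^*x$. The penalized regret is
$$R_\pi(T)=\mathbb E\sum_k\Big[\Delta_kN_k(T)+A_k\big(\tau_kT-N_k(T)\big)_+-\min(\Delta_k,A_k)\tau_kT\Big].\tag{2}$$
Each bracket is nonnegative on every sample path.

The constraint that motivates FLS is imposed in every round. We therefore also consider the *running-penalty regret* $\bar R_\pi(T)$, obtained from (2) by replacing $(\tau_kT-N_k(T))_+$ with $D_k(T)$.

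An *adaptive adversary* draws $X_t$ from a law that may depend on everything that happened before round $t$. With $\phi(y)=\sum_kA_k(\tau_k-y_k)_+$, define
$$R^{\rm adv}_\pi(T)=\sup_{\text{adversaries}}\ \max_{y\in\Sigma}\ \mathbb E\Big[\sum_{t\le T}\langle y,X_t\rangle-T\phi(y)-S_{\rm pen}(T)\Big].\tag{3}$$
On a stochastic instance the inner maximum equals (2). When all $A_k=0$, (3) is the usual adversarial pseudo-regret.

## 3 An Audited UCB Algorithm

The algorithm has a robustness parameter $\varepsilon\in[0,1/4]$ and a lead parameter $\theta\in[0,1]$. It consists of a main routine and a backup routine, each of which uses only its own observations and step counter. In the description of the main routine, $n$ is its step number, $X_k(n)$ is the reward of arm $k$ at that step, and $\pi_n$, $N_k$, $D_k$ and the sample means $\hat m_k$ refer to its own pulls.

**Eligible arms.** Let $r_k(n)=2\sqrt{\log n/N_k(n-1)}$, with $r_k=\infty$ and $\hat m_k=0$ for an unpulled arm. Put
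$$U_k(n)=\hat m_k(n-1)+r_k(n),\qquad \underline\mu(n)=\max_j\{\hat m_j(n-1)-r_j(n)\}.$$
The eligible set is $\mathcal E_n=\{k:U_k(n)+A_k\ge\underline\mu(n)\}$. It contains every maximizer of $U_k(n)$.

**Audits.** An audit pulls a uniformly random eligible arm. For $n\ge16$, let
$$h_n=n^\varepsilon\sqrt{\log n},\qquad \Lambda_n=\lceil\ell(n,h_n)\rceil,$$
and let $Q_n$ be the number of audits in the previous $\lfloor h_n\rfloor$ steps. The audit probability is
$$\rho_n=h_n^{-1-2^{Q_n}}\,\mathbf 1\{Q_n<\Lambda_n\}.\tag{4}$$
For $n<16$, set $\Lambda_n=\rho_n=0$. Thus each recent audit roughly squares the probability of another.

**Probes.** Ineligible arms must also be checked occasionally. Arm $k$ is probed with probability $s_k(n)=n/Z_k(n-1)^2$, where $Z_k$ is defined below. The probability that step $n$ audits or probes arm $k$ is $q_k(n)=\rho_n\mathbf 1\{k\in\mathcal E_n\}/|\mathcal E_n|+s_k(n)$. Set
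$$\hat X_k(n)=1-\frac{1-X_k(n)}{q_k(n)}\,\mathbf 1\{\text{step $n$ audits or probes }k\},$$
$$Z_k(n)=\max\big\{f_n,\ Z_k(n-1)+c_k(n)-\hat X_k(n)\big\}.$$
Here $c_k(n)=(\underline\mu(n)-A_k)_+$, $f_n=\sqrt{2K}(n+1)^{3/4}$ and $Z_k(0)=f_0$. Note that $\rho_n\le1/2$ and $\sum_ks_k(n)\le1/(2\sqrt n)$.

**Certificate.** The main routine estimates its own regret by
$$\hat R_n=\max_{y\in\Sigma}\Big\{\sum_{u\le n}\langle y,\hat X(u)\rangle-n\phi(y)\Big\}-\sum_{u\le n}X_{\pi_u}(u)+\sum_kA_kD_k(n).\tag{5}$$

**Backup.** The backup is Exp3 with a subgradient of $\phi$ added to the losses. At its $i$th step it samples from $p_{i,k}\propto\exp(-\eta_i\sum_{j<i}d_{j,k})$. Writing $x_i$ for the observed reward,
$$\eta_i=\frac{\sqrt{\log K/(Ki)}}{1+\bar A},\qquad d_{i,k}=\frac{(1-x_i)\mathbf 1\{k\text{ is pulled}\}}{p_{i,k}}+\bar A-A_k\mathbf 1\{p_{i,k}<\tau_k\}.$$

---

**Algorithm 1: Audited UCB.**

Set $v_k=0$ for all $k$, and let $\beta_t=\sqrt K\,t^{1/2+\varepsilon}\log t$. In round $t$, take a backup step if the current certificate exceeds $10\beta_t$. Otherwise take the next step $n$ of the main routine:

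1. For each $k\notin\mathcal E_n$, set $v_k\leftarrow\max\{v_k,n+\theta\Lambda_n\}$. We call this a *write-off*.
2. Audit with probability $\rho_n$, or probe arm $k$ with probability $s_k(n)$. These outcomes are mutually exclusive.
3. If there is no audit or probe and $\min_kv_k<n+\theta\Lambda_n$, pull a minimizer of $v_k$ (a *quota step*). If there is no audit or probe and the inequality fails, pull a maximizer of $U_k(n)$ (a *free step*).
4. Whichever arm $k$ was pulled, add $1/\tau_k$ to $v_k$ and update the statistics.

---

The variable $v_k$ is the time up to which the quota of arm $k$ has been settled. Quota steps follow the earliest-deadline rule of Liu and Layland (1973) and aim to run $\theta\Lambda_n$ rounds ahead of schedule.

We compare the algorithm with related methods.

*Hard-threshold UCB (FLS).* After pulling each arm once, it maximizes
$$i_k(n)=\hat m_k(n-1)+A_k\mathbf 1\{N_k(n-1)<\tau_kn\}+\sqrt{2\log n/N_k(n-1)}.$$
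We break ties deterministically. Our eligibility test is adapted from this index.

*Best-of-both-worlds policies.* Guarding a stochastic policy by importance-weighted tests is due to Bubeck and Slivkins (2012). Auer and Chiang (2016) use the accumulated disadvantage of a bad arm to test it less often. Our probes follow that idea, with the inverse-square probabilities of Tsallis-INF (Zimmert and Seldin, 2021). The new component is the audit rule (4).

*Constrained adversarial bandits.* Chen et al. (2020) constrain the sampling probabilities, and Bernasconi et al. (2024) allow violations of order $\sqrt T$ up to logarithms. Müller et al. (2025) obtain constant expected regret against one designated mixed strategy together with near-$\sqrt T$ worst-case regret. These guarantees do not control realized counts below the $\sqrt T$ scale.

## 4 Theoretical Analysis of the Audited UCB Algorithm

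**Punctuality without Robustness.** We begin by removing the logarithm, and the no-ties assumption, from the maximal inequality of FLS.

**Theorem 4.1.** *On every stochastic instance, hard-threshold UCB satisfies $\mathbb E\sup_TD_k(T)<\infty$ for each $k$ with $A_k>\Delta_k$. If $A_k>\Delta_k$ for all $k$, then $\bar R_\pi(T)=O(1)$. However, $R_\pi^{\rm adv}(T)\ge\tau_{\min}T$.*

### 4.1 Regret Analysis: Upper Bounds

**Theorem 4.2.** *Let $T\ge16$, $w_T=T^\varepsilon\log T$ and $\ell_T=\ell(T,w_T)$. Audited UCB has the following properties, where b–d hold on every stochastic instance and $C$ is universal.*

a. *Even if the learner's penalty in (3) is charged on $D_k(T)$,*
$$R^{\rm adv}_\pi(T)\le10\,w_T\sqrt{KT}+6(1+\bar A)\sqrt{KT\log K}.$$

b. *For $k\in\mathcal A_{\rm opt}\cup\mathcal A_{\rm cr}$, we have $\mathbb E(\tau_kT-N_k(T))_+=O(1)$ and*
$$\mathbb ED_k(T)\le(1-\theta)\tau_k\ell_T+O(1).$$

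c. *For $k\in\mathcal A_{\rm cr}$, we have $\mathbb EN_k(T)\le\tau_kT+\theta\tau_k\ell_T+O(1)$.*

d. *The penalized regret satisfies*
$$R_\pi(T)\le\theta\ell_T\sum_{k\in\mathcal A_{\rm cr}}\tau_k\Delta_k+\sum_{k\in\mathcal A_{\text{non-cr}}}\frac{C\log T}{\Delta_k-A_k}+O(1).$$

No separation condition is needed. Several optimal arms and the boundary case $A_k=\Delta_k$ are allowed.

**Technical Challenges.** The variance of the certificate grows like $\sum_n1/\rho_n$, so audits cannot be suppressed too strongly. Yet each audit delays the quota schedule by a round, so long bursts must be excluded. Rule (4) meets both needs. The event $Q_n\ge j$ has probability at most $2h_n^{1-2^j}/j!$, which cancels the doubly exponential factor in $1/\rho_n$.

### 4.2 Regret Analysis: Lower Bounds

**A Lower Bound on Every Instance.** The next result applies even to policies that know both $T$ and the stochastic instance.

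**Theorem 4.3.** *Fix a stochastic instance in which arm 1 is optimal and has variance $\sigma^2>0$. Let $T\ge16$ and $w\ge\log T$, and suppose that $R_\pi^{\rm adv}(T)\le w\sqrt T$. Then, for every $k\ne1$, either $\mathbb ED_k(T)>\sqrt T$ or*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[N_k(t)-\tau_kt+D_k(t)\big]\ \ge\ \tau_k\,\ell(T,w)-C,\tag{6}$$
*where $C$ depends only on $c_0$ and $\sigma$.*

Parts b and c of Theorem 4.2 match (6) up to an additive constant, for all critical arms at once and for every $\theta$.

**The Exact Trade-off.** Let $\Pi(T,w)$ be the set of policies with $R^{\rm adv}_\pi(T)\le w\sqrt T$, and put $C_1=10\sqrt K+6(1+\bar A)\sqrt{K\log K}$.

**Corollary 4.4.** *Suppose that $A_k>\Delta_k$ for all $k$ and that some optimal arm has positive variance. Let $T\ge16$, $C_1\log T\le w\le T$ and $\ell=\ell(T,w)$.*

a. *Fix a sufficiently large constant $B$. Among policies in $\Pi(T,w)$ with $\max_{t\le T}R_\pi(t)\le B$,*
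$$\inf_\pi\mathbb ED_k(T)=\tau_k\ell\pm O(1)\qquad(k\in\mathcal A_{\rm cr}).$$

b. *Lateness and regret can be exchanged:*
$$\inf_{\pi\in\Pi(T,w)}\Big\{\max_{t\le T}R_\pi(t)+\sum_k\Delta_k\mathbb ED_k(T)\Big\}=L^*(\ell)\pm O(1).$$

c. *The optimal running-penalty regret is*
$$\inf_{\pi\in\Pi(T,w)}\ \max_{t\le T}\bar R_\pi(t)=L^*(\ell)\pm O(1).$$

*With a suitable $\varepsilon$, audited UCB attains a with $\theta=0$, b with every $\theta$, and c with $\theta=1$.*

Part c says that robustness costs as much as the prophet loses in $\ell$ additional rounds. For polylogarithmic $w$, this is $\log_2\log T-\log_2\log\log T\pm O(1)$ rounds, attained with $\varepsilon=0$. For $w=T^\alpha$, it is $\log_2(1/\alpha)$ rounds. In particular, a policy whose running-penalty regret is bounded on one such instance with a critical arm has adversarial regret at least $T^{1/2+\alpha}$ for some $\alpha>0$ and all large $T$.

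## 5 Comments on the Audited UCB Algorithm

**On hard constraints.** Consider policies that guarantee $D_k(T)\le\alpha$ in every environment, as in the model of Patil et al. (2021), and compare them with allocations $y\ge\tau$. With $A_k=2$, the maximum in (3) is attained at such an allocation, and the learner pays at most $2K\alpha$ in penalties. Corollary 4.4c therefore gives a lower bound of order $\log\log T$ on the anytime stochastic regret of any strictly fair policy with near-$\sqrt T$ adversarial regret.

**Connections to Statistical Literature.** Balance and predictability also compete in the design of clinical trials (Blackwell and Hodges, 1957; Efron, 1971). There, predictability is measured by how often an observer guesses the next assignment. Our learner observes rewards, so it can afford to be guessed correctly in almost every round. It only has to notice when the guesses are being used against it.

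**Scope.** The lower bound uses an adaptive adversary, and we make no claim about oblivious ones. The trade-off concerns regret at all times up to $T$, as is appropriate for horizon-free policies. The upper bound does not cover $w<C_1\log T$. At $\varepsilon=0$, our adversarial bound is a factor $\sqrt{\log T}$ above the gap-independent stochastic bound of FLS. The additive constants in the proofs are large, so the results are asymptotic, and we report no simulations.

**Highlight of the proof.** Informally, suppose that a recognizable situation arises in a fraction $f$ of the rounds, and that the learner then pulls the best arm with a small probability $p$. An adversary can raise that arm's mean in this situation by $(fpT)^{-1/2}$ without being noticed. The benchmark gains about $\sqrt{fT/p}$, so robustness forces $p\gtrsim f/w^2$. The situation in which arm $k$ has waited one more round thus has frequency $\gtrsim f^2/w^2$. Repeated squaring takes about $\ell(T,w)$ steps to reach $1/T$.

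Similar recursions occur for balanced allocations (Azar et al., 1999) and batched bandits (Perchet et al., 2016). The device of ending a perturbation once it has been sampled often enough appears in Auer and Chiang (2016).

## 6 Conclusion

In penalized bandits, the maximal non-fairness level can be bounded when rewards are known to be stochastic. Protection against an adaptive adversary makes some slack in the quota schedule unavoidable. We have determined this slack up to an additive constant and shown that the learner may divide it freely between lateness and regret. The range $w<C_1\log T$ and the case of oblivious adversaries remain open.

## References

Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002a). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002b). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

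Auer, P. and Chiang, C.-K. (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.

Azar, Y., Broder, A., Karlin, A. and Upfal, E. (1999). Balanced allocations. *SIAM J. Comput.* 29.

Bernasconi, M., Castiglioni, M., Celli, A. and Fusco, F. (2024). Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.

Blackwell, D. and Hodges, J. (1957). Design for the control of selection bias. *Ann. Math. Statist.* 28.

Bubeck, S. and Slivkins, A. (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.

Chen, Y., Cuellar, A., Luo, H., Modi, J., Nemlekar, H. and Nikolaidis, S. (2020). Fair contextual multi-armed bandits: theory and experiments. *UAI*.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Fang, G., Li, P. and Samorodnitsky, G. (2022). On penalization in stochastic multi-armed bandits. arXiv:2211.08311.

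Li, F., Liu, J. and Ji, B. (2019). Combinatorial sleeping bandits with fairness constraints. *INFOCOM*.

Liu, C. L. and Layland, J. (1973). Scheduling algorithms for multiprogramming in a hard-real-time environment. *J. ACM* 20.

Müller, A., Schneider, J., Skoulakis, S., Viano, L. and Cevher, V. (2025). Best of both worlds: regret minimization versus minimax play. arXiv:2502.11673.

Patil, V., Ghalme, G., Nair, V. and Narahari, Y. (2021). Achieving fairness in the stochastic multi-armed bandit problem. *JMLR* 22.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58.

Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.

## Overview of Appendix

Appendix A proves Theorem 4.1. Appendices B and C prove the adversarial and stochastic parts of Theorem 4.2. Appendix D proves Theorem 4.3 and Corollary 4.4. The last time at which an event occurs is taken to be $0$ if it never occurs.

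## A Proof of the Maximal Inequality (Theorem 4.1)

In this appendix $r_j(n)=\sqrt{2\log n/N_j(n-1)}$, and arm $j$ is *behind* in round $n$ if $N_j(n-1)<\tau_jn$. Let $\xi$ be the last round $n>K$ in which $|\hat m_j(n-1)-\mu_j|>r_j(n)$ for some $j$. By Hoeffding's inequality and a union bound over sample sizes, this event has probability at most $2Kn^{-3}$ in round $n$. Hence $\mathbb E\xi<\infty$.

Assume that $\mathcal C=\{k:A_k>\Delta_k\}$ is nonempty, and put $\gamma=\min_{k\in\mathcal C}(A_k-\Delta_k)$. Let $\zeta_j$ be the largest sample size at which the sample mean of arm $j$ is at least $\gamma/6$ away from $\mu_j$. Hoeffding's inequality gives $\mathbb E\zeta_j<\infty$.

Call a round *wasted* if some arm of $\mathcal C$ is behind but no such arm is pulled. We show that the total number $V$ of wasted rounds has finite mean.

Let $n\ge C(\xi+1)$ be wasted, with $C$ large, and let $j=\pi_n$. An arm of $\mathcal C$ that is behind has index at least $\mu^*+\gamma$. Arm $j$ either is not behind or satisfies $\mu_j+A_j\le\mu^*$. Therefore
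$$\mu^*+\gamma\le i_j(n)\le\mu^*+2r_j(n),\qquad\text{so}\qquad N_j(n-1)\le8\gamma^{-2}\log n.\tag{7}$$

Among the first $n$ rounds, at most $(1-c_0)n+K$ pull an arm that is behind, and $O(\log n)$ pull an arm with radius above $\gamma/4$. So some round $m\in[c_0n/2,n]$ does neither. Since $m>\max\{\xi,K\}$, the largest index in that round is at most $\mu^*+\gamma/2$. In particular, $i_j(m)\le\mu^*+\gamma/2$ and $r_j(m)\le1+\gamma/2$.

By (7), arm $j$ is behind in both rounds $m$ and $n$. Also,
$$r_j(n)\le r_j(m)\sqrt{\log n/\log m}\le r_j(m)+\gamma/6.$$
Its sample mean thus rose by at least $\gamma/3$ between the two rounds, which forces $N_j(m-1)\le\zeta_j$. The bound on $r_j(m)$ gives $\log n\le2\log m\le(1+\gamma/2)^2\zeta_j$, and (7) then gives $N_j(n-1)\le C\zeta_j$. Each such round increases $N_j$, so $V\le C(1+\xi+\sum_j\zeta_j)$.

Now fix $t$, and let $m\le t$ be the last round in which no arm of $\mathcal C$ was behind. In $(m,t]$, an arm $j\in\mathcal C$ is pulled while behind at most $\tau_j(t-m)+1$ times, and all other rounds are wasted. Hence $c_0(t-m)\le V+K$. For $k\in\mathcal C$ it follows that
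$$\tau_kt-N_k(t)\le\tau_k(t-m)\le(V+K)/c_0,$$
which proves the first claim.

After round $\max\{\xi,K\}$, a sub-optimal arm is pulled only if it is behind or $2r_k\ge\Delta_k$. Thus
$$N_k(T)\le\max\{\tau_kT,\ 8\Delta_k^{-2}\log T,\ \xi\}+1\le\tau_kT+\xi+C,$$
and the second claim follows.

Finally, the policy is deterministic, so an adversary can give reward $0$ to $\pi_t$ and $1$ to every other arm. Any $y\ge\tau$ then pays no penalty and earns at least $\tau_{\min}$ per round. ∎

## B Proof of the Adversarial Upper Bound (Theorem 4.2a)

Fix $y\in\Sigma$. The level $D_k(T)$ is at most the sum of the corresponding levels of the two routines, each measured on its own counter. We may therefore bound the regrets of the routines separately. The routine used in round $t$ is determined before that round.

*Main routine.* Given the past and the current reward vector, $\hat X_k$ has mean $X_k$. So the expected regret of the main routine against $y$ is at most the expected final value of (5). The certificate was at most $10\beta_T$ before the last main step. Since $\hat X_k\le1$, one step increases it by at most $1+\bar A$. The main routine thus contributes at most $10\beta_T+1+\bar A$.

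*Backup routine.* We recall the standard analysis of exponential weights. The function
$$\Psi_i(\eta)=-\frac1\eta\log\Big(\frac1K\sum_k e^{-\eta\sum_{j\le i}d_{j,k}}\Big)$$
is nonincreasing in $\eta$. Since $d_i\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ gives
$$\langle p_i,d_i\rangle\le\Psi_i(\eta_i)-\Psi_{i-1}(\eta_i)+\frac{\eta_i}2\sum_kp_{i,k}d_{i,k}^2.$$
Summing over the backup steps, of which there are at most $T$, yields
$$\sum_i\langle p_i-y,d_i\rangle\le\frac{\log K}{\eta_T}+\sum_i\frac{\eta_i}2\sum_kp_{i,k}d_{i,k}^2 .$$
The inner sum has conditional mean at most $K(1+\bar A)^2$. The right side therefore has mean at most $2(1+\bar A)\sqrt{KT\log K}$.

By convexity of $\phi$, the conditional mean of $\langle p_i-y,d_i\rangle$ given the current reward vector $X$ is at least $\langle y-p_i,X\rangle+\phi(p_i)-\phi(y)$. The backup's penalty is at most
$$\sum_i\phi(p_i)+\bar A\sum_k\max_i|M_{i,k}|,\qquad M_{i,k}=\sum_{j\le i}\big(p_{j,k}-\mathbf 1\{\text{step $j$ pulls }k\}\big).$$
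Doob's inequality and the Cauchy–Schwarz inequality give $\sum_k\mathbb E\max_i|M_{i,k}|\le2\sqrt{KT}$.

The total regret is thus at most
$$10\beta_T+1+\bar A+2(1+\bar A)\sqrt{KT\log K}+2\bar A\sqrt{KT},$$
which proves part a. ∎

## C Proof of the Stochastic Upper Bounds (Theorem 4.2b–d)

Give the main routine its own sequence of i.i.d. reward vectors and coins. Its trajectory, indexed by steps, is then the same as if it ran alone. Until the end of Section C.4, all quantities refer to this trajectory, and $\mathcal F_n$ denotes its history.

The meaning of "large $n$" is uniform in $\varepsilon$ and $\theta$. Since $\log h_n/\log n=\varepsilon+\log\log n/(2\log n)$, the sequence $\Lambda_n$ is nondecreasing and is $O(\log\log n)$. Moreover, $\Lambda_m\ge\Lambda_n-1$ for $\max\{16,\sqrt n\}\le m\le n$. Finally, $\Lambda_T\le\ell_T+2$ because $h_T^2\ge w_T$.

### C.1 The quota schedule

Let $I(m,n]$ count the audits and probes in steps $m+1,\dots,n$. Put
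$$W_n=\lfloor\sqrt{(\log n)/2}\rfloor,\qquad I_n=I(n-W_n,n],\qquad\delta=\min\{c_0/2,\tau_{\min}\}.$$
Since $\rho_u\le1/\log u$ and the probe probability is at most $u^{-1/2}$, we have $\mathbb EI_n=O(1)$.

**Lemma C.1.** *For large $n$, there is an event $G_n$ of probability $1-O(n^{-6})$ on which $I_n\le\Lambda_n+31$,*
$$I(m,n]+K\le\delta(n-m)\qquad(0\le m<n-W_n),\tag{8}$$
*and the value of every $v_k$ after step $n$ satisfies*
$$v_k(n)\ge n+\theta\Lambda_n-I_n-K-1.\tag{9}$$

*Proof.* For $u\ge\sqrt n$ we have $\lfloor h_u\rfloor\ge W_n$. By (4), a block of at most $W_n$ consecutive steps in $[\sqrt n,n]$ contains at most $\Lambda_n$ audits. Let $G_n$ be the event that every such block contains at most 31 probes. Its complement has probability at most $n(W_nn^{-1/4})^{32}=O(n^{-6})$. On $G_n$, for $m<n-W_n$,
$$I(m,n]\le2(\Lambda_n+31)\frac{n-m}{W_n}+\sqrt n\,\mathbf 1\{m<\sqrt n\}.$$
This implies (8), because $\Lambda_n=o(W_n)$.

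For (9), let $m\le n$ be the last free step and put $v^\circ=m+\theta\Lambda_m$. From then on, every $v_j$ is at least $v^\circ$. Write $v_k(n)=v^\circ+x$ with $x\ge0$. A quota step in $(m,n]$ pulls an arm $j$ with $v_j\le v_k\le v^\circ+x$ and raises $v_j$ by $1/\tau_j$. Arm $j$ therefore receives at most $\tau_jx+1$ of these steps, and
$$n-m\le I(m,n]+(1-c_0)x+K.$$
If $m\ge n-W_n$, then $x\ge n-m-I_n-K$ and $\Lambda_m\ge\Lambda_n-1$, which gives (9). Otherwise (8) gives $x\ge(1+c_0/2)(n-m)$, so $v_k(n)\ge n+c_0W_n/2\ge n+\Lambda_n$. ∎

Call step $n$ *accurate* if $|\hat m_j(n-1)-\mu_j|\le r_j(n)$ for all $j$. This fails with probability at most $2Kn^{-7}$, so the last inaccurate step $\xi_0$ satisfies $\mathbb P(\xi_0\ge n)=O(n^{-6})$.

Optimal and critical arms are eligible at every accurate step. The write-offs of such an arm therefore total at most $\xi_0+\Lambda_{\xi_0}\le2\xi_0$. By (9), on $G_n$,
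$$\tau_kn-N_k(n)\le\tau_k(I_n-\theta\Lambda_n)+2\xi_0+K+1\qquad(k\in\mathcal A_{\rm opt}\cup\mathcal A_{\rm cr}).\tag{10}$$

For $k\in\mathcal A_{\rm cr}$, let $m\le n$ be the last quota or free step that pulled $k$.

- If it was a quota step, then $N_k(m)\le\tau_kv_k(m)\le\tau_k(m+\theta\Lambda_n)+1$.
- If it was an accurate free step, then $2r_k(m)\ge\Delta_k$, so $N_k(m)\le16\Delta_k^{-2}\log m+1\le\tau_km+C$.
- In the remaining cases, $N_k(m)\le\xi_0$.

Later pulls of $k$ are audits or probes, and (8) gives $I(m,n]\le I_n+\tau_k(n-m)$. Hence, on $G_n$,
$$N_k(n)-\tau_kn\le\theta\tau_k\Lambda_n+I_n+\xi_0+C\qquad(k\in\mathcal A_{\rm cr}).\tag{11}$$

### C.2 Non-critical arms

Write $g_k=\Delta_k-A_k$. Call step $n$ *regular* if it is accurate and $\underline\mu(n)\ge\mu^*-g_k/2$ for all non-critical $k$.

On $G_{n-1}\cap\{\xi_0\le\tau_{\min}n/8\}$, inequality (10) shows that an optimal arm has at least $\tau_{\min}n/2$ pulls before step $n$, for large $n$. Its radius then tends to zero, so step $n$ is regular with probability $1-O(n^{-6})$. At a regular step,
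$$\mu_k+g_k/2\le c_k(n)\le\mu^*-A_k\qquad(k\in\mathcal A_{\text{non-cr}}).\tag{12}$$

**Lemma C.2.** *For $k\in\mathcal A_{\text{non-cr}}$ and $\nu\in\{2,16\}$, there is a universal $C_\nu$ such that*
$$\mathbb EZ_k(n)^{-\nu}\le C_\nu(g_kn)^{-\nu}+O(n^{-\nu-1}).$$

*Proof.* Put $Z=Z_k(n-1)\ge n^{3/4}$ and $V=c_k(n)-\hat X_k(n)\ge-1$. Given $\mathcal F_{n-1}$, the variable $V$ has mean $c_k(n)-\mu_k$ and second moment at most $1+1/s_k(n)\le2Z^2/n$.

For large $n$ we have $(Z-1)^{-\nu-2}\le2Z^{-\nu-2}$. Since $Z_k(n)\ge Z+V$, Taylor's theorem and (12) give
$$\mathbb E[Z_k(n)^{-\nu}\mid\mathcal F_{n-1}]\le\Big(1+\frac{2\nu(\nu+1)}n\Big)Z^{-\nu}-\frac{\nu g_k}2Z^{-\nu-1}+2\nu Z^{-\nu-1}\mathbf 1\{n\text{ irregular}\}.$$
The last term has mean $O(n^{-3(\nu+1)/4-6})=O(n^{-\nu-2})$.

Let $b=2\nu(\nu+2)$. Considering whether or not $Z\le\nu g_kn/(2b)$ shows that
$$\frac bnZ^{-\nu}\le\frac{\nu g_k}2Z^{-\nu-1}+\frac bn\Big(\frac{2b}{\nu g_kn}\Big)^\nu .$$
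Thus $z_n=\mathbb EZ_k(n)^{-\nu}$ satisfies
$$z_n\le(1-2\nu/n)z_{n-1}+C_\nu g_k^{-\nu}n^{-\nu-1}+O(n^{-\nu-2}).$$
Multiply by $n^{2\nu}$, use $n^{2\nu}(1-2\nu/n)\le(n-1)^{2\nu}$, and sum. This gives $n^{2\nu}z_n\le C_\nu g_k^{-\nu}n^\nu+O(n^{\nu-1})$. ∎

Apart from probes, only eligible arms are pulled. At a regular step $u$, eligibility of a non-critical arm implies $r_k(u)\ge g_k/4$. Therefore
$$N_k(n)\le64g_k^{-2}\log n+1+\#\{\text{irregular steps}\}+\#\{\text{probes of $k$ up to }n\}.\tag{13}$$
The last term has mean $\sum_{u\le n}u\,\mathbb EZ_k(u-1)^{-2}$. Lemma C.2 with $\nu=2$ now gives, for a universal $C$,
$$\mathbb EN_k(n)\le Cg_k^{-2}\log n+O(1).\tag{14}$$
With $\nu=16$, Markov's inequality gives $\mathbb P(Z_k(n)=f_n)=O(n^{-4})$.

### C.3 Accuracy of the audits

**Lemma C.3.** *With probability $1-O(n^{-4})$, every arm $k$ satisfies*
$$\sum_{u\le n}\mathbf 1\{k\in\mathcal E_u\}\big(\hat X_k(u)-\mu_k\big)\le9\beta_n.\tag{15}$$

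*Proof.* Put $\lambda=\log n/\beta_n$, $\gamma=K\lambda/2$ and $Y_u=\min\{1,\gamma/\rho_u\}$, with $Y_u=1$ if $\rho_u=0$. For $k\in\mathcal E_u$ we have $\hat X_k(u)\le1$ and $\mathbb E[(1-\hat X_k(u))^2\mid\mathcal F_{u-1}]\le K/\rho_u$. Together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, these facts give
$$\mathbb E\big[e^{\lambda(\hat X_k(u)-\mu_k)}\mid\mathcal F_{u-1}\big]\le e^{\lambda Y_u}.$$
By Markov's inequality for the associated supermartingale, the left side of (15) is at most $\sum_{u\le n}Y_u+4\beta_n$ with probability at least $1-n^{-4}$. It remains to show that $\sum_{u\le n}Y_u\le5\beta_n$ with the required probability.

Fix a large $u\le n$, and write $h=h_u$, $H=\lfloor h\rfloor$ and $h_-=h_{u-H}$. If $Q_u\ge j$, there are audits at steps $u-H\le u_1<\dots<u_j<u$. The sequence $v-\lfloor h_v\rfloor$ is nondecreasing, so the window of $u_i$ contains $u_1,\dots,u_{i-1}$. Given those earlier audits, the audit at $u_i$ has conditional probability at most $h_-^{-1-2^{i-1}}$. A union bound over the positions gives, for $0\le j\le\Lambda_u$,
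$$\mathbb P(Q_u\ge j\mid\mathcal F_{u-H-1})\le\frac{h^j}{j!}\,h_-^{\,1-j-2^j}\le\frac{2h^{1-2^j}}{j!}.$$
The second inequality holds because $h/h_-\le u/(u-H)=1+O(u^{-1/2})$ and $j+2^j=O(\log u)$. Since $h^{2^{\Lambda_u}}\ge u$, we obtain
$$\mathbb E[Y_u\mid\mathcal F_{u-H-1}]\le\sum_{j<\Lambda_u}\frac{2h^{1-2^j}}{j!}\,\gamma h^{1+2^j}+\frac{2h}u\le 2e\gamma h_n^2+\frac{2h_n}u=:\bar y_u .$$

Split the large steps $u\le n$ into residue classes modulo $\lfloor h_n\rfloor+1$. Conditionally on the earlier terms of its class, $e^{Y_u}$ has mean at most $e^{(e-1)\bar y_u}$. So each class sum is at most $(e-1)\sum\bar y_u+5\log n$, except with probability $n^{-5}$.

Finally, $2e\gamma h_n^2n=e\beta_n$. Summing over the classes, with probability at least $1-n^{-4}$ and for large $n$,
$$\sum_{u\le n}Y_u\le e(e-1)\beta_n+O(h_n\log n)\le5\beta_n .\qquad∎$$

### C.4 The backup is used finitely often

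Each of the following holds with probability $1-O(n^{-4})$:

- the event $G_n$, regularity of step $n$, and (15);
- $Z_k(n)>f_n$ for all non-critical $k$;
- there are at most $2\sqrt n$ probes up to step $n$;
- $\sum_{u\le n}(\mu_{\pi_u}-X_{\pi_u}(u))\le\sqrt{2n\log n}$.

The third statement is a Chernoff bound, since the conditional probe probabilities sum to at most $\sqrt n$. The fourth is the Azuma–Hoeffding inequality. Let $\xi$ be the maximum of a large constant and the last $n$ at which one of these statements fails. Then $\xi\ge\xi_0$ and $\mathbb E\xi^2=O(1)$.

Put $a_k=\min(\Delta_k,A_k)$. We claim that, for $n>\xi$ and all $k$,
$$\sum_{u\le n}\hat X_k(u)\le n(\mu^*-a_k)+9\beta_n+\xi.\tag{16}$$
For optimal and critical arms this follows from (15), since they are eligible after step $\xi$. For a non-critical arm, let $m\le\xi$ be the last step with $Z_k(m)=f_m$. Then
$$\sum_{m<u\le n}\big(c_k(u)-\hat X_k(u)\big)=Z_k(n)-f_m\ge0.$$
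Now (16) follows from (12) and the bounds $c_k,\hat X_k\le1$.

Since $\phi(y)\ge\sum_ka_k(\tau_k-y_k)$, substituting (16) into (5) gives
$$\hat R_n\le9\beta_n+\xi+\sqrt{2n\log n}+\sum_k\big[\Delta_kN_k(n)+A_kD_k(n)-a_k\tau_kn\big].$$
For optimal and critical arms, the bracket is at most $C(\Lambda_n+\xi)$ by (10) and (11). For non-critical arms, $D_k(n)\le\tau_kn$, so the bracket is at most $N_k(n)$, which is at most $C\sqrt n+\xi$ by (13). For $n\le\xi$ we have $\hat R_n\le(1+\bar A)\xi$. Thus, for all $n\ge1$,
$$\hat R_n\le9.5\,\beta_n+C\xi .$$

A backup step in round $t$ therefore requires $\beta_t\le2C\xi$, and hence $t=O(\xi^2)$. The total number $J$ of backup steps satisfies $\mathbb EJ=O(1)$. The actual count of each arm after round $t$ differs by at most $J$ from its count after $t$ main steps. It suffices to prove b–d for the main trajectory.

For $n\le\xi$, every shortfall and surplus is at most $\xi$. For $n>\xi$, inequalities (10) and (11) hold with $I_n\le\Lambda_n+31$. Maximizing (10) over $n\le T$ gives the bound on $\mathbb ED_k(T)$. Taking $n=T$ in (10) and (11), and using $\mathbb EI_T=O(1)$, gives the rest of b and c.

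The bracket in (2) for a non-critical arm equals $g_kN_k(T)+A_k(N_k(T)-\tau_kT)_+$. The second term has mean $O(1)$ because $N_k(T)\le C\sqrt T+\xi$. Part d now follows from b, c and (14). ∎

## D Proof of the Lower Bounds

Fix the instance of Theorem 4.3, and let $\mathbb P$ be the law of the observed history under it. Choose $y^*$ so that arm 1 receives the remainder. Then $y_1^*\ge c_0$.

**Lemma D.1.** *Let $\mathcal P\subseteq[T]$ be a random set for which the event $t\in\mathcal P$ is determined by $\pi_1,\dots,\pi_{t-1}$. Put $\mathcal H=\{t\in\mathcal P:\pi_t=1\}$. For every $a>0$ and integer $m\ge1$,*
$$\mathbb P\big(|\mathcal P|\ge a,\ |\mathcal H|<m\big)^2\le\frac2{c_0a}\Big(\frac{2\sqrt m}{\sigma^2}R_\pi^{\rm adv}(T)+m\Big).$$

*Proof.* Call the event $E$, and let $\eta=1/(2\sqrt m)$. Let $F_1'$ have density $1+\eta(x-\mu^*)$ with respect to $F_1$. Its mean is $\mu^*+\eta\sigma^2$.

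Put $\mathcal B=\{t\in\mathcal P:|\mathcal H\cap[t-1]|<m\}$. Consider the adversary who draws $X_{t,1}$ from $F_1'$ when $t\in\mathcal B$ and leaves all other reward laws unchanged. Denote the resulting law of the history by $\mathbb P'$. Then
$$\Gamma=\frac{d\mathbb P}{d\mathbb P'}=\prod_{t\in\mathcal B\cap\mathcal H}\frac1{1+\eta(X_{t,1}-\mu^*)}.$$
There are at most $m$ factors. We have $\sigma^2\le1/4$, and $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$. So each factor has conditional $\mathbb P$-mean at most $1+1/(8m)$, and $\mathbb E\Gamma\le e^{1/8}\le2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E)^2\le\mathbb P'(E)\,\mathbb E'\Gamma^2=\mathbb P'(E)\,\mathbb E\Gamma\le2\mathbb P'(E).$$

Under this adversary, the regret against $y^*$ equals the $\mathbb P'$-mean of the nonnegative sum in (2), plus
$$\eta\sigma^2\,\mathbb E'\big[y_1^*|\mathcal B|-|\mathcal B\cap\mathcal H|\big].$$
On $E$ we have $\mathcal B=\mathcal P$. Hence $R^{\rm adv}_\pi(T)\ge\eta\sigma^2(c_0a\,\mathbb P'(E)-m)$, and the lemma follows. ∎

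**Proof of Theorem 4.3.** In this proof $C$ depends only on $c_0$ and $\sigma$. Assume $\mathbb ED_k(T)\le\sqrt T$, and put
$$Y(t)=N_k(t)-\tau_kt+D_k(t)\ge0.$$
If $\pi_t=1$, then $Y(t)=(Y(t-1)-\tau_k)_+$. If in addition $Y(t-1)=0$, then $D_k$ increases by $\tau_k$. For $j\ge0$ define
$$\mathcal P_j=\{t\in[T]:Y(t-1)\le j\tau_k\},\qquad\mathcal H_j=\{t\in\mathcal P_j:\pi_t=1\}.$$
The two observations above give
$$|\mathcal P_{j-1}|\ge|\mathcal H_j|-1\quad(j\ge1),\qquad D_k(T)\ge\tau_k|\mathcal H_0|.\tag{17}$$

Let $J=\lfloor\log_2(\log T/(36\log w))\rfloor\ge\ell(T,w)-7$. If $J\le0$, then (6) follows from $Y\ge0$. Otherwise put
$$a_j=w^8\,T^{1-2^{-j-2}}\qquad(-1\le j\le J).$$
This sequence is increasing and satisfies
$$a_{-1}=w^8\sqrt T,\qquad a_J\le T/w,\qquad\sqrt{Ta_{j-1}}=a_j/w^4 .$$

For $0\le j\le J$, let $m_j=\lceil a_{j-1}\rceil+1\le3a_{j-1}\le3T$, and let $E_j$ be the event $\{|\mathcal P_j|\ge a_j,\ |\mathcal H_j|<m_j\}$. Lemma D.1 gives
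$$\mathbb P(E_j)^2\le\frac{Cw\sqrt{Ta_{j-1}}}{a_j}=\frac C{w^3}.$$

Suppose that $|\mathcal P_J|\ge T/w$ and that none of $E_0,\dots,E_J$ occurs. Downward induction using (17) gives $|\mathcal P_j|\ge a_j$ and $|\mathcal H_j|\ge m_j$ for all $0\le j\le J$. In particular, $D_k(T)\ge\tau_kw^8\sqrt T$. By Markov's inequality,
$$\mathbb P(|\mathcal P_J|\ge T/w)\le\frac{C(J+1)}w+\frac1{\tau_kw^8}.$$

Since $Y(t-1)>J\tau_k$ for $t\notin\mathcal P_J$, we conclude that
$$\frac1T\sum_{t=0}^{T-1}\mathbb EY(t)\ge J\tau_k\Big(1-\frac{\mathbb E|\mathcal P_J|}T\Big)\ge J\tau_k-\frac{CJ(J+1)}w .$$
The last fraction is bounded, because $J\le\log_2\log T\le\log_2w$. This proves (6). ∎

**Proof of Corollary 4.4.** We begin with the lower bounds. For a critical arm, write $Y_k(t)=N_k(t)-\tau_kt+D_k(t)$. Its bracket in $R_\pi(t)$ is at least $\Delta_k(N_k(t)-\tau_kt)$. Its bracket in $\bar R_\pi(t)$ equals $\Delta_kY_k(t)+(A_k-\Delta_k)D_k(t)$. All brackets are nonnegative.

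If $\mathbb ED_k(T)>\sqrt T$ for a critical arm $k$, then the lower bound in a for that arm, and the lower bounds in b and c, hold because $\ell=O(\log\log T)$. Otherwise (6) applies. For part a, combine it with $\mathbb E[N_k(t)-\tau_kt]\le B/\Delta_k$ and $D_k(t)\le D_k(T)$. For b and c, multiply (6) by $\Delta_k$, sum over the critical arms, and bound the time average by the maximum.

For the upper bounds, take the largest $\varepsilon\in[0,1/4]$ with $C_1w_T\le w$. By Theorem 4.2a, audited UCB belongs to $\Pi(T,w)$. Either $w=C_1w_T$, or $\varepsilon=1/4$ and $\ell_T\le2$. In both cases $\ell_T\le\ell+O(1)$.

The sequence $\ell_t$ is nondecreasing for $t\ge16$, so Theorem 4.2 gives
$$\max_{t\le T}R_\pi(t)\le\theta L^*(\ell)+O(1),\qquad\mathbb ED_k(T)\le(1-\theta)\tau_k\ell+O(1).$$
This proves a and b. Part c follows by taking $\theta=1$ and using $\bar R_\pi(t)\le R_\pi(t)+\sum_kA_k\mathbb ED_k(t)$. ∎
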